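# A short proof of the regret lower bound for the capacitated MNL model with arbitrary revenue parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Assortment optimization, Multinomial logit model, Regret lower bound

## Abstract

This note concerns a seller who offers at most $K$ out of $N$ products in each of $T\ge N$ periods, to customers who follow a multinomial logit model with unknown parameters. Peeters and den Boer showed that, if $K<N/2$, regret of order $\sqrt{NT}$ is unavoidable for every vector of positive product revenues. We give a short proof of their theorem, based on two elementary identities and one application of Pinsker's inequality. The proof works for every $K<N$ and yields the explicit bound $\frac{1}{24}\underline w\,(1-K/N)\sqrt{NT}$, where $\underline w$ is the smallest product revenue.

## 1. Introduction

In this note, we revisit the question of how much revenue a seller must lose while learning which products to offer under the multinomial logit (MNL) choice model. Suppose that there are $N$ products, of which at most $K$ can be offered at a time, and $T\ge N$ selling periods. Agrawal *et al.* [1] give a policy whose regret is of order $\sqrt{NT}$, apart from logarithmic factors, provided that no product is more attractive than the no-purchase option.

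Two works show that this rate cannot be improved. Chen and Wang [3] prove a matching lower bound for $K\le N/4$, using instances in which all products have the same revenue. Their method has since been adapted to display positions, again with equal revenues, by Chen *et al.* [4]. Peeters and den Boer [5] prove a lower bound for *every* given vector of positive revenues and all $K<N/2$. We know of no other proof for arbitrary revenues.

Most of the proof in [5] is spent on two estimates. The first bounds the loss from a suboptimal assortment. It requires a perturbation analysis, because the optimal revenue of the hard instances is only known approximately. The second bounds a Kullback–Leibler (KL) divergence. As in [3], it passes to a chi-square divergence and treats three types of purchase outcome separately.

We replace each of these computations by an identity. The resulting proof is self-contained apart from Pinsker's inequality, and it gives a stronger statement. The constant in [5] tends to zero as $K/N$ tends to $0$ or to $1/2$, whereas ours is uniform over $K\le N/2$. Our bound also remains of order $\sqrt{NT}$ when $K/N$ tends to a limit in $[1/2,1)$, a regime that Chen and Wang [3] left open.

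## 2. Model and main result

We use the model of [5]. Product $i\in[N]:=\{1,\dots,N\}$ has a known revenue $w_i\in(0,1]$ and an unknown preference parameter $v_i\ge0$. Put $\underline w:=\min_i w_i$. Let $\mathcal A_K$ consist of the subsets of $[N]$ with at most $K$ elements, and $\mathcal S_K$ of those with exactly $K$ elements.

In period $t\in[T]$, a policy $\pi$ draws an assortment $S_t\in\mathcal A_K$ from a distribution $\pi(\cdot\mid S_1,Y_1,\dots,S_{t-1},Y_{t-1})$. The customer then chooses $Y_t\in S_t\cup\{0\}$, where $0$ stands for buying nothing. Given the past and $S_t=S$, the outcome $y\in S\cup\{0\}$ has probability

$$
\frac{v_y}{1+v(S)},\qquad\text{where } v_0:=1 \text{ and } v(S):=\sum_{i\in S}v_i .
$$

An assortment $S$ therefore earns, in expectation,

$$
r(S,v):=\frac{\sum_{i\in S}v_iw_i}{1+v(S)} .
$$

The regret of $\pi$ under $v$ and its worst-case regret are

$$
\Delta_\pi(T,v):=\sum_{t=1}^T\mathbb E^\pi_v\Big[\max_{S\in\mathcal A_K}r(S,v)-r(S_t,v)\Big],
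\qquad
\Delta_\pi(T):=\sup_{v\in[0,\infty)^N}\Delta_\pi(T,v).
$$

**Theorem 1.** *Let $1\le K<N\le T$. For every revenue vector $w\in(0,1]^N$ and every policy $\pi$,*

$$
\Delta_\pi(T)\ \ge\ \frac{\underline w}{24}\Big(1-\frac KN\Big)\sqrt{NT}.
$$

*In particular, if $K\le N/2$, then $\Delta_\pi(T)\ge c_1\sqrt{NT}$ with $c_1=\underline w/48$.*

The last assertion contains Theorem 1 of [5].

## 3. Proof of Theorem 1

### 3.1. Proof outline

We hide a set $G$ of $K$ good products among $N-K$ slightly worse ones (Step 1). The seller pays for each good product that is not offered (Step 2). Making one product good changes the law of the observations only a little, on average (Step 3). Hence bad products are offered often, and the capacity constraint forces good products out (Step 4).

The weights $s/(K(w_i-s))$ in Step 1 are due to Peeters and den Boer [5]. Averaging over $G$ and comparing $G$ with $G\setminus\{i\}$ is the idea of Chen and Wang [3], which adapts the classical bandit argument of Auer *et al.* [2]. Clearing the denominator of $r(S,v)$, as in Step 2, is a standard device; see, e.g., [6].

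The simplification comes from three changes. First, we lower the weights of the bad products instead of raising those of the good ones, so that the optimal revenue stays exactly $s$. Second, we compute the KL divergence directly from the likelihood ratio. Third, we apply Pinsker's inequality to the *difference* between the frequencies with which two products are offered, so that the reference term cancels by symmetry.

### 3.2. Step 1: Construction of the preference vectors

Set

$$
s:=\frac{\underline w}{2},\qquad \epsilon:=\frac12\sqrt{\frac NT}\le\frac12 .
$$

For $A\subseteq[N]$, define the preference vector $v^A$ by

$$
v_i^A:=\frac{s}{K(w_i-s)}\cdot
\begin{cases}
1,& i\in A,\\
(1+\epsilon)^{-1},& i\notin A.
\end{cases}
\tag{3.1}
$$

Since $w_i-s\ge s$, we have $0<v_i^A\le 1/K$ for all $i\in[N]$.

Fix a policy $\pi$. We write $\mathbb P_A$ for the law of the history $(S_1,Y_1,\dots,S_T,Y_T)$ under $\pi$ and $v^A$, and $\mathbb E_A$ for the corresponding expectation. These laws all have the same finite support. We abbreviate $A\cup\{i\}$ to $A+i$.

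### 3.3. Step 2: The cost of omitting a good product

**Lemma 1.** *For all $G\in\mathcal S_K$ and $S\in\mathcal A_K$,*

$$
r(G,v^G)-r(S,v^G)\ \ge\ \frac{\underline w\,\epsilon}{6}\cdot\frac{|G\setminus S|}{K}.
$$

*Proof.* By (3.1) and $K-|G\cap S|=|G\setminus S|$,

$$
\big(1+v^G(S)\big)\big(s-r(S,v^G)\big)
= s-\sum_{i\in S}v_i^G(w_i-s)
=\frac sK\Big(|G\setminus S|-\frac{|S\setminus G|}{1+\epsilon}\Big).
$$

Taking $S=G$ shows that $r(G,v^G)=s$. In general, $|S|\le|G|$ gives $|S\setminus G|\le|G\setminus S|$, so the right-hand side is at least

$$
\frac sK\cdot\frac{\epsilon}{1+\epsilon}\,|G\setminus S|\ \ge\ \frac{\underline w\,\epsilon}{3K}\,|G\setminus S| .
$$

Now divide by $1+v^G(S)\le2$. $\square$

### 3.4. Step 3: The KL divergence

For laws $P,Q$ with the same finite support, let $\mathrm{KL}(P\,\|\,Q):=\mathbb E_P[\log(P/Q)]$, with the natural logarithm.

**Lemma 2.** *Let $A\in\mathcal S_{K-1}$, and let $n:=N-K+1$ be the number of products outside $A$. Then*

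$$
\frac1n\sum_{i\in[N]\setminus A}\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_{A+i})\ \le\ \frac18 .
$$

*Proof.* For $i\in[N]\setminus A$, let

$$
p_{ti}:=\frac{v_i^A\,\mathbf 1\{i\in S_t\}}{1+v^A(S_t)}
$$

be the probability under $v^A$ that customer $t$ buys $i$, given $S_t$. Passing from $v^A$ to $v^{A+i}$ multiplies the weight of product $i$ by $1+\epsilon$, and hence multiplies the denominator $1+v^A(S_t)$ by $1+\epsilon p_{ti}$. The policy contributes the same factors to both laws, so

$$
\frac{\mathbb P_A}{\mathbb P_{A+i}}=\prod_{t=1}^T\frac{1+\epsilon p_{ti}}{(1+\epsilon)^{\mathbf 1\{Y_t=i\}}}.
$$

Take logarithms and expectations. Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,

$$
\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_{A+i})
=\sum_{t=1}^T\mathbb E_A\big[\log(1+\epsilon p_{ti})-p_{ti}\log(1+\epsilon)\big]
\le\frac{\epsilon^2}{2}\sum_{t=1}^T\mathbb E_A[p_{ti}].
\tag{3.2}
$$

The offered products outside $A$ have total weight $u:=v^A(S_t\setminus A)\le n/K$, so

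$$
\sum_{i\in[N]\setminus A}p_{ti}\le\frac{u}{1+u}\le\frac{n}{K+n}\le\frac nN .
$$

Averaging (3.2) over $i$ therefore gives the bound $\epsilon^2T/(2N)=1/8$. $\square$

### 3.5. Step 4: Proving the main result

We use Pinsker's inequality [7, Lemma 2.5] in the following form: if $|f|\le1$, then

$$
\mathbb E_Q[f]-\mathbb E_P[f]\ \le\ \sum_h|P(h)-Q(h)|\ \le\ \sqrt{2\,\mathrm{KL}(P\,\|\,Q)} .
\tag{3.3}
$$

*Proof of Theorem 1.* Let $X_i:=\frac1T\sum_{t=1}^T\mathbf 1\{i\in S_t\}\in[0,1]$ be the fraction of periods in which product $i$ is offered. Write $\langle\cdot\rangle$ for the uniform average over all triples $(A,i,j)$ in which $A\in\mathcal S_{K-1}$ and $i,j$ are distinct products outside $A$. Equivalently, $G:=A+i$ is uniform on $\mathcal S_K$ and, given $G$, the pair $(i,j)$ is uniform on $G\times([N]\setminus G)$. Thus

$$
a:=\big\langle\mathbb E_G[X_i]\big\rangle
\qquad\text{and}\qquad
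b:=\big\langle\mathbb E_G[X_j]\big\rangle
$$

are the average frequencies with which a good and a bad product are offered.

Exchanging $i$ and $j$ shows that $\langle\mathbb E_A[X_i-X_j]\rangle=0$. Hence, by (3.3), Jensen's inequality and Lemma 2,

$$
a-b=\big\langle\mathbb E_{A+i}[X_i-X_j]-\mathbb E_A[X_i-X_j]\big\rangle
\le\sqrt{2\,\big\langle\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_{A+i})\big\rangle}\le\frac12 .
$$

The capacity constraint gives $X_1+\dots+X_N\le K$, and so $Ka+(N-K)b\le K$. Substituting $b\ge a-\frac12$ yields $Na\le K+\frac12(N-K)$, that is,

$$
1-a\ \ge\ \frac12\Big(1-\frac KN\Big).
$$

Finally, $\frac1K\sum_{t=1}^T|G\setminus S_t|=T\big(1-\frac1K\sum_{k\in G}X_k\big)$. Summing Lemma 1 over the periods, taking expectations and averaging over $G$, we obtain

$$
\Delta_\pi(T)\ \ge\ \big\langle\Delta_\pi(T,v^G)\big\rangle
\ \ge\ \frac{\underline w\,\epsilon T}{6}\,(1-a)
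\ \ge\ \frac{\underline w}{24}\Big(1-\frac KN\Big)\sqrt{NT}. \qquad\square
$$
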